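\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm,bm}
\usepackage[hidelinks]{hyperref}

\newcommand{\keywords}[1]{\par\vspace{0.5em}\noindent\textbf{Keywords:} #1}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\ran}{ran}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\eps}{\bm{\varepsilon}}
\newcommand{\Fc}{\F_{\mathrm{comb}}}
\newcommand{\eR}{\widehat{\mathfrak{R}}_n^m}

\title{The Combined Koopman Bound for Multi-Task\\ Deep Learning: A Short Proof by Symmetry}
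\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the combined Koopman bound of Mohammadigohari, Di Fatta, Nicosia and Pardalos for vector-valued neural networks. Their bound is a lower-layer factor times the sum of two terms: the Rademacher complexity of the upper layers and an approximation error. We observe that the random function being approximated has mean zero. One orthogonality identity then replaces the decomposition in the original argument, and the bound follows with the same constant and with the first term deleted. We also settle which kernel the constant $\kappa$ must control. Both proofs use the kernel at the layer where the network is split. The original assumption mentions only the input kernel; we show that this suffices under the usual Sobolev trace conditions, but not in general.
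\keywords{Generalization bounds $\cdot$ Koopman operators $\cdot$ Multi-task learning $\cdot$ Rademacher complexity $\cdot$ Vector-valued Sobolev spaces.}
\end{abstract}

\section{Introduction}\label{sec:intro}
A layer of a neural network acts by composition on the function computed by the layers above it. This action is linear, so the complexity of a network can be estimated through operator norms on reproducing kernel Hilbert spaces (RKHSs). Hashimoto et al.\ \cite{hashimoto2024} used this idea to bound the Rademacher complexity of networks with injective weight matrices. Since layers near the output are often not injective, they also considered splitting a network and applying the operator estimates to its lower part only.

Mohammadigohari et al.\ \cite[Theorem~1]{source} extended the split estimate to networks with $m$ outputs. With the notation of Section~\ref{sec:bounds}, their theorem reads
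\begin{equation}\label{eq:source}
\eR(\Fc)\le \eta\left(\eR(\U)+\sqrt{\frac{\kappa}{n}\Tr(\M)}\;A\right).
\end{equation}
Here $\Fc$ is the class of whole networks, $\U$ is the class of upper parts, $\eta$ collects the lower-layer factors, $\kappa$ is a kernel bound, and $\M$ couples the outputs. The quantity $A$ is the root-mean-square error made when one member of $\U$ is used to approximate certain random functions $z_h$, $h\in\U$.

Our proof rests on the fact that $z_h$ is odd in the Rademacher signs. Its best deterministic approximation in mean square is therefore zero, and so $A$ is at least the root-mean-square norm of $z_h$. That norm already controls the left side of \eqref{eq:source}. The contributions are the following.
\begin{itemize}
\item \textbf{A Shorter Proof.} We derive \eqref{eq:source} from a change of variables, the Cauchy--Schwarz inequality and this symmetry. No earlier Koopman estimate is assumed (Lemma~\ref{lem:layers} and Theorem~\ref{thm:main}).
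\item \textbf{A Stronger Bound.} The term $\eR(\U)$ never enters the argument and can be deleted. Moreover, up to a factor $\sqrt2$, the term $A$ depends on $\U$ only through the infimum and supremum of the norms of its members (Remark~\ref{rem:A}).
\item \textbf{The Kernel Constant.} The last step of the proof in \cite{source} uses $\kappa$ as a bound for the kernel at the split layer, although Assumption~4 there mentions only the input kernel. We state the hypothesis that this step uses, and show that \eqref{eq:source} can fail without it (Proposition~\ref{prop:kappa}).
\end{itemize}
Sections~\ref{sec:prelim} and~\ref{sec:framework} fix the spaces and the networks. Sections~\ref{sec:layers} and~\ref{sec:combined} contain the entire proof. Section~\ref{sec:kappa}, on which the proof does not depend, treats the kernel constant, and Section~\ref{sec:conclusion} concludes.

\subsection{Related works}
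\textbf{Koopman-Based Bounds:} The layer estimate in Lemma~\ref{lem:layers} and its proof by a Fourier change of variables are due to Hashimoto et al.\ \cite{hashimoto2024}. Vector-valued versions appear in \cite{companion,source} and in the later work \cite{followup}, which makes the $\M^{-1}$-weighted norm and the trace conditions explicit. The operator approach has also been extended to wider classes of models \cite{hashimoto2026,pinn}. The passage from a norm bound to a Rademacher bound is the classical argument for kernel classes \cite{bartlett2002}.\\[4pt]
\textbf{Combined Bounds:} The scalar predecessor of \eqref{eq:source} is \cite[Proposition~19]{hashimoto2024}, to which \cite{source} attributes its technique. Both papers aim to combine operator estimates with norm-based bounds such as \cite{neyshabur2015,golowich2018}. The main results of \cite{followup} do not include a combined bound, and we know of no other proof of \eqref{eq:source}. We take the functions $z_h$ from \cite{source}. Our addition is to apply the standard bias--variance identity to them.

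\section{Mathematical Preliminaries}\label{sec:prelim}
\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm, $\ran(\W)$ for the range of a matrix, and $\hat u$ for the unitary Fourier transform of $u$. The Koopman operator of a map $\varphi$ is $\K_\varphi u=u\circ\varphi$. Matrices and operators carry the operator norm. Throughout, $\M\in\R^{m\times m}$ is a nonzero symmetric positive semidefinite matrix with pseudoinverse $\M^\dagger$, and $|\y|_{\M}^2=\y^*\M^\dagger\y$. We abbreviate $(\E X)^{1/2}$ to $\E^{1/2}X$.

\subsection{Vector-valued Sobolev spaces}
For $s>d/2$, let $H^s(\R^d,\R^m)$ be the Hilbert space of continuous, square-integrable functions $u:\R^d\to\ran(\M)$ for which
\[
\|u\|^2=\int_{\R^d}(1+|\omega|^2)^s\,|\hat u(\omega)|_{\M}^2\,\mathrm{d}\omega
\]
is finite. By Fourier inversion its reproducing kernel is $k\M$; that is,
\begin{equation}\label{eq:kernel}
\langle u,k(\cdot,\x)\M\y\rangle=\y^\top u(\x),\qquad
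k(\x,\x')=\frac1{(2\pi)^d}\int_{\R^d}\frac{e^{i\omega^\top(\x-\x')}}{(1+|\omega|^2)^s}\,\mathrm{d}\omega .
\end{equation}
The choice $\M=\mathbf I$ gives the unweighted norm. Translations are isometries, since they multiply $\hat u$ by a function of modulus one. On a linear subspace of $\R^d$, the Sobolev norm is computed in orthonormal coordinates.

\subsection{Vector-valued Rademacher complexity}
Let $\eps_1,\dots,\eps_n$ be independent and uniform on $\{-1,1\}^m$. Every expectation below is over these signs, and is thus a finite average.
\begin{definition}
The empirical Rademacher complexity of a class $\F$ of $\R^m$-valued functions at the points $\x_1,\dots,\x_n$ is
\[
\eR(\F)=\frac1n\,\E\sup_{f\in\F}\Big|\sum_{i=1}^n\eps_i^\top f(\x_i)\Big|.
\]
\end{definition}

\section{Operator representation of a split network}\label{sec:framework}
Fix widths $d_0,\dots,d_L$ and orders $s_l>d_l/2$. Let $H_l=H^{s_l}(\R^{d_l},\R^m)$, with norm $\|\cdot\|_l$ and kernel $k_l\M$. By \eqref{eq:kernel}, the number $\kappa_l=k_l(\x,\x)$ does not depend on $\x$ and is the maximum of $k_l$. The networks under study have the form
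\[
f=g\circ\bb_L\circ\W_L\circ\sigma_{L-1}\circ\bb_{L-1}\circ\W_{L-1}\circ\dots\circ\sigma_1\circ\bb_1\circ\W_1,
\]
with weights $\W_l\in\R^{d_l\times d_{l-1}}$, translations $\bb_l$, activations $\sigma_l:\R^{d_l}\to\R^{d_l}$ and a final map $g\in H_L$. We put $\sigma_L=\mathrm{id}$.

Split the network at a layer $l'\in\{0,\dots,L\}$, and let $\U$ be any nonempty subset of $H_{l'}$. This covers the upper class $\F^{\,l'+1:L}$ of \cite{source}, which consists of functions in $H_{l'}$ computed by the layers above $l'$ and equals $\{g\}$ when $l'=L$. Given $C,D>0$, let $\Fc$ be the class, assumed nonempty, of all functions
\begin{equation}\label{eq:network}
f=\K_{\W_1}\K_{\bb_1}\K_{\sigma_1}\cdots\K_{\W_{l'}}\K_{\bb_{l'}}\K_{\sigma_{l'}}h,\qquad h\in\U,
\end{equation}
with $\|\W_l\|\le C$ and $\det(\W_l^\top\W_l)^{1/2}\ge D$ for $l\le l'$. In particular, the lower weights are injective.

\begin{assumption}\label{as:activation}
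The operators $\K_{\sigma_l}:H_l\to H_l$, $1\le l\le l'$, are bounded.
\end{assumption}
\begin{assumption}\label{as:kappa}
The kernel at the split layer is bounded by $\kappa$, that is, $\kappa_{l'}\le\kappa$.
\end{assumption}
The first is part of Assumption~5 of \cite{source}. The second is the form in which the kernel bound is used there; see Section~\ref{sec:kappa}.

\section{Bounds on the Rademacher complexity}\label{sec:bounds}
\subsection{Norm bound for injective weight matrices}\label{sec:layers}
For a network \eqref{eq:network}, set $u_{l'}=h$ and, for $l=l',\dots,1$,
\[
f_l=u_l\circ\sigma_l\circ\bb_l,\qquad u_{l-1}=f_l\circ\W_l,
\]
so that $u_0=f$. The layer factors of \cite{source} are
\begin{gather*}
\mathrm G_l=\frac{\big\|f_l|_{\ran(\W_l)}\big\|_{H^{s_{l-1}}(\ran(\W_l),\R^m)}}{\|f_l\|_l},\qquad
\rho_l=\sup_{\omega\in\ran(\W_l)}\left(\frac{1+|\W_l^\top\omega|^2}{1+|\omega|^2}\right)^{s_{l-1}/2},\\
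\eta_l=\frac{\mathrm G_l\,\rho_l\,\|\K_{\sigma_l}\|}{\det(\W_l^\top\W_l)^{1/4}},\qquad
\eta=\sup\prod_{l=1}^{l'}\eta_l .
\end{gather*}
We take $\mathrm G_l=0$ if $f_l=0$. Since $\mathrm G_l$ depends on the biases and on $h$ as well as on the weights, the last supremum runs over all networks in the class. We suppose that the $\mathrm G_l$ and $\eta$ are finite, as otherwise \eqref{eq:source} asserts nothing.

\begin{lemma}\label{lem:layers}
Every network \eqref{eq:network} lies in $H_0$ and satisfies $\|f\|_0\le\eta\|h\|_{l'}$.
\end{lemma}
\begin{proof}
Suppose that $u_l\in H_l$. Write $\W_l=QT$, where the columns of $Q$ are an orthonormal basis of $\ran(\W_l)$ and $T$ is invertible. The function $w=f_l\circ Q$ is the restriction of $f_l$ in these coordinates, so
\[
\|w\|_{l-1}=\mathrm G_l\|f_l\|_l\le \mathrm G_l\|\K_{\sigma_l}\|\,\|u_l\|_l .
\]
As $u_{l-1}=w\circ T$, we have $\hat u_{l-1}(T^\top\xi)=\hat w(\xi)/|\det T|$. Substituting $\omega=T^\top\xi$ gives
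\[
\|u_{l-1}\|_{l-1}^2=\frac1{|\det T|}\int(1+|T^\top\xi|^2)^{s_{l-1}}|\hat w(\xi)|_{\M}^2\,\mathrm{d}\xi
\le\frac{\rho_l^2\,\|w\|_{l-1}^2}{\det(\W_l^\top\W_l)^{1/2}},
\]
because $T^\top\xi=\W_l^\top Q\xi$, $|Q\xi|=|\xi|$ and $T^\top T=\W_l^\top\W_l$. Hence $u_{l-1}\in H_{l-1}$ and $\|u_{l-1}\|_{l-1}\le\eta_l\|u_l\|_l$. Apply this for $l=l',\dots,1$.
\end{proof}

\subsection{The combined bound}\label{sec:combined}
Let $\x_1,\dots,\x_n\in\R^{d_0}$ be the sample, and let $\tilde\x_1,\dots,\tilde\x_n\in\R^{d_{l'}}$ be the auxiliary points at which $\eR(\U)$ is evaluated. No relation between the two families is required. Following \cite{source}, put
\begin{gather*}
\upsilon_n=\sum_{i=1}^nk_0(\cdot,\x_i)\M\eps_i,\qquad
\tilde\upsilon_n=\sum_{i=1}^nk_{l'}(\cdot,\tilde\x_i)\M\eps_i,\qquad
\gamma_n=\frac{\|\upsilon_n\|_0}{\|\tilde\upsilon_n\|_{l'}},\\
z_h=\frac{\gamma_n\|h\|_{l'}}{\|\tilde\upsilon_n\|_{l'}}\,\tilde\upsilon_n,\qquad
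A=\inf_{h'\in\U}\E^{1/2}\Big[\sup_{h\in\U}\|h'-z_h\|_{l'}^2\Big].
\end{gather*}
These quotients presuppose that $\tilde\upsilon_n$ never vanishes, which holds, for example, if $\M$ is invertible and the $\tilde\x_i$ are distinct. (Signs with $\upsilon_n=0$ and $\tilde\upsilon_n=0$ may also be allowed, with $\gamma_n=0$ and $z_h=0$.) By \eqref{eq:kernel} and independence,
\begin{equation}\label{eq:moment}
\E\|\tilde\upsilon_n\|_{l'}^2=\sum_{i,j}k_{l'}(\tilde\x_i,\tilde\x_j)\,\E[\eps_i^\top\M\eps_j]=n\kappa_{l'}\Tr(\M).
\end{equation}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:activation} and~\ref{as:kappa},
\begin{equation}\label{eq:main}
\eR(\Fc)\le\eta\,\sqrt{\frac{\kappa}{n}\Tr(\M)}\;A .
\end{equation}
In particular \eqref{eq:source} holds, since $\eR(\U)\ge0$.
\end{theorem}
\begin{proof}
By \eqref{eq:kernel}, Lemma~\ref{lem:layers}, the Cauchy--Schwarz inequality and \eqref{eq:moment},
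\begin{align}
n\,\eR(\Fc)&=\E\sup_{f\in\Fc}|\langle f,\upsilon_n\rangle_0|
\le\eta\sup_{h\in\U}\|h\|_{l'}\,\E\|\upsilon_n\|_0\label{eq:plain}\\
&=\eta\sup_{h\in\U}\E\big[\|\tilde\upsilon_n\|_{l'}\|z_h\|_{l'}\big]
\le\eta\sqrt{n\kappa\Tr(\M)}\,\sup_{h\in\U}\E^{1/2}\|z_h\|_{l'}^2 .\nonumber
\end{align}
Reversing all signs sends $z_h$ to $-z_h$. Thus $\E z_h=0$, and for all $h,h'\in\U$,
\begin{equation}\label{eq:orth}
\E\|h'-z_h\|_{l'}^2=\|h'\|_{l'}^2+\E\|z_h\|_{l'}^2\ge\E\|z_h\|_{l'}^2 .
\end{equation}
Hence $A\ge\E^{1/2}\|z_h\|_{l'}^2$ for every $h\in\U$, which gives \eqref{eq:main}.
\end{proof}

For $l'=L$ and $\U=\{g\}$, the line \eqref{eq:plain} and the bound $\E\|\upsilon_n\|_0\le\sqrt{n\kappa_0\Tr(\M)}$ also recover Lemma~1 of \cite{source}, with its constant.

\begin{remark}[Comparison of the proofs]
The proof in \cite{source} also uses the norm estimate, the step \eqref{eq:plain} and a second-moment bound. Between these it needs four further steps, carried out under an expected supremum. It rewrites a product of norms as $\langle\tilde\upsilon_n,z_h\rangle_{l'}$, splits $z_h$ into $h'$ and $z_h-h'$, compares the first part with $\eR(\U)$, and applies the Cauchy--Schwarz inequality in $H_{l'}$ to the second. The identity \eqref{eq:orth} replaces all four.
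\end{remark}

\begin{remark}[What the approximation term measures]\label{rem:A}
Let $\beta$ and $B$ be the infimum and supremum of $\|h\|_{l'}$ over $\U$, and let $\Gamma=\E^{1/2}\gamma_n^2$. Since $\|z_h\|_{l'}=\gamma_n\|h\|_{l'}$, the identity \eqref{eq:orth} and the triangle inequality give
\[
\sqrt{\beta^2+B^2\Gamma^2}\le A\le\beta+B\Gamma .
\]
The outer expressions differ by a factor of at most $\sqrt2$. In particular, enlarging $\U$ cannot make $A$ smaller than the original $B\Gamma$. The proof also shows that the right side of \eqref{eq:source} is never below the ordinary kernel bound $\eta B\,\E\|\upsilon_n\|_0/n$, however small $\eR(\U)$ is.
\end{remark}

\subsection{The kernel constant}\label{sec:kappa}
The proof in \cite{source} ends by bounding $\E\|\tilde\upsilon_n\|_{l'}^2$ by $n\kappa\Tr(\M)$. In view of \eqref{eq:moment}, that step is equivalent to our Assumption~\ref{as:kappa}. Assumption~4 of \cite{source}, read literally, says only that $\kappa_0\le\kappa$. The next result compares the two.

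\begin{prop}\label{prop:kappa}
\textup{(i)} If $s_{l'}-d_{l'}/2\ge s_0-d_0/2$, then $\kappa_{l'}\le\kappa_0$, so \eqref{eq:source} and \eqref{eq:main} hold for every $\kappa\ge\kappa_0$.

\noindent\textup{(ii)} For general orders $s_l>d_l/2$, the inequality \eqref{eq:source} with $\kappa=\kappa_0$ can fail by an arbitrarily large factor, for every choice of auxiliary points.
\end{prop}
\begin{proof}
(i) Let $c(d,s)=(2\pi)^{-d}\int_{\R^d}(1+|\omega|^2)^{-s}\,\mathrm{d}\omega$, so that $\kappa_l=c(d_l,s_l)$. In dimension $d+1$, write the last coordinate as $t(1+|\omega|^2)^{1/2}$, where $\omega\in\R^d$ holds the others. For $s>d/2\ge1/2$ this gives
\[
c(d+1,s+\tfrac12)=\frac{c(d,s)}{2\pi}\int_\R\frac{\mathrm{d}t}{(1+t^2)^{s+1/2}}\le\frac{c(d,s)}2 .
\]
Apply this $d_{l'}-d_0\ge0$ times, and use that $c$ decreases in $s$.

(ii) Let $R\ge2$; all implied constants are independent of $R$. Take $L=2$, $l'=1$, $n=1$, $\x_1=0$, $m=2$, $\M=\mathbf I$, $C=D=1$, and
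\[
(d_0,d_1,d_2)=(1,2,3),\qquad (s_0,s_1,s_2)=(1,1+R^{-2},2).
\]
Let $g(\y)=e^{-|\y|^2}\mathbf e_1$, where $\mathbf e_1=(1,0)^\top$. The weight $\W_2\y=(\y/R,0)$ and the biases $(0,0,t)$, $t\in\R$, produce the upper class
\[
\U=\{a\phi:0<a\le1\},\qquad \phi(\y)=e^{-|\y|^2/R^2}\mathbf e_1\quad(\y\in\R^2).
\]
Let $\sigma_1$ apply $t\mapsto t+\frac12\sin t$ to each coordinate. It is a bi-Lipschitz diffeomorphism with bounded second derivatives, so $\K_{\sigma_1}$ is bounded on $L^2$ and on $H^2$ by the chain rule and a change of variables. An operator bounded on these two spaces is bounded on $H^s$ uniformly in $0\le s\le2$; this is interpolation of weighted $L^2$ spaces \cite[Theorem~5.4.1]{bergh}, applied to Fourier transforms. Thus $\|\K_{\sigma_1}\|=O(1)$.

\emph{The lower-layer factor.} Every admissible $\W_1$ is a unit vector, so $\eta_1=\mathrm G_1\|\K_{\sigma_1}\|$. Put $\psi=\phi\circ\sigma_1$. From $|\y|/2\le|\sigma_1(\y)|\le3|\y|/2$ and $\|\nabla\sigma_1\|\le3/2$ we get
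\[
|\psi(\y)|\ge e^{-9|\y|^2/(4R^2)},\qquad
|\psi(\y)|+\|\nabla\psi(\y)\|=O\big(e^{-|\y|^2/(8R^2)}\big).
\]
The first estimate gives $\|\psi\|_1\ge\|\psi\|_{L^2}\ge\sqrt{2\pi}\,R/3$. By the second, the restriction of $\psi$ to any affine line has $H^1$ norm $O(R^{1/2})$, uniformly over lines. Since $f_1$ is a multiple of a translate of $\psi$, it follows that $\eta=O(R^{-1/2})$.

\emph{The remaining terms.} From \eqref{eq:kernel}, $\kappa_0=1/2$ and $\kappa_1=R^2/(4\pi)$. As $n=1$, we have $\gamma_n=\sqrt{\kappa_0/\kappa_1}=\sqrt{2\pi}/R$ for all signs and every $\tilde\x_1$. Also $\|\phi\|_1\le\|\phi\|_{H^2}=O(R)$. Taking $h'=a\phi$ with $a\to0$ yields $A\le\gamma_n\|\phi\|_1=O(1)$, and $\eR(\U)\le1$ because $|\phi|\le1$.

With $\kappa=\kappa_0$, the right side of \eqref{eq:source} is therefore $O(R^{-1/2})$. The left side is at least $1$, since the network $f=\phi\circ\sigma_1\circ\W_1$ has $f(0)=\mathbf e_1$.
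\end{proof}

The hypothesis of (i) follows by summation from the trace conditions $s_{l-1}\le s_l-(d_l-d_{l-1})/2$, which are imposed in \cite{followup} to make restriction to $\ran(\W_l)$ a bounded operator. Under those conditions, a bound on the input kernel is all that is needed.

\section{Conclusion}\label{sec:conclusion}
The combined Koopman bound follows from the layerwise norm estimate and the fact that its approximation targets have mean zero. The argument removes the Rademacher complexity of the upper layers from the bound at no cost in the constant. It also shows that a better estimate of that complexity cannot, through \eqref{eq:source}, improve on the ordinary kernel bound. Such an improvement would need an approximation term that can be small when the upper class contains functions of large Sobolev norm, and finding one is a natural direction for further work.

\end{document}
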